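\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Quantum algorithm with classical output for Neighborhood Preserving Embedding\\ and linear systems on low-dimensional graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neighborhood Preserving Embedding (NPE) with spectral regression, like its nonlinear parent Locally Linear Embedding (LLE), requires the bottom singular vectors of a sparse $m\times m$ matrix. The quantum NPE algorithm of Pan et al. returns only quantum states. Reading out such a state by tomography takes time about $m\kappa$, where $\kappa$ is the condition number, and classical Krylov methods already achieve this. In this paper, we get below $m\kappa$ for every sparse matrix on a graph of bounded dimension, whatever its entries. With QRAM and unit-cost classical arithmetic, we solve any invertible system on a bounded-degree graph with a given hierarchy of separators of exponent $1-1/\Delta$, $\Delta\ge2$, in time $\tO(m\kappa^{\nu})$, where $\nu\le\Delta/(\Delta+1)$. For $\Delta=3$, fast matrix multiplication gives $\nu<0.636$. The input and the full solution are classical, data loading is counted, and the dependence on the error is polylogarithmic. For data of intrinsic dimension $\Delta$ with few neighbors per point and a relative spectral gap, we obtain the LLE coordinates and, under constant regularization of bounded data, the NPE transformation matrix in time $\tO(mn+m\kappa^\nu)$, where $n$ is the ambient dimension and the target dimension is fixed. For $\Delta\ge3$ this is polynomially below the classical worst-case bounds known to us for general matrices, over a polynomial range of $\kappa$. An exponent below $1-1/(\Delta-1)$ for the linear-system problem would give a subquadratic quantum solver for all sparse systems whose condition number is at most their size.
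\end{abstract}

\maketitle

\section{Introduction}

A quantum computer can prepare the solution of a sparse $m\times m$ linear system as a quantum state in time polylogarithmic in $m$ \cite{HHL} and nearly linear in the condition number $\kappa$ \cite{CGJ,BHK}. Much of quantum machine learning builds on this fact. Its well-known weakness is the output \cite{Aaronson}. Learning all amplitudes of a general state takes about $m$ preparations \cite{KPtomo,ACGN}, so a classical solution costs about $m\kappa$. Conjugate gradients on the normal equations have the same cost.

This weakness matters in Dimensionality Reduction (DR), where the purpose is to obtain coordinates. Locally Linear Embedding (LLE) \cite{LLE} writes each data point as an affine combination of its neighbors, collects the weights in a matrix $W$, and takes the bottom singular vectors of $I-W$ as coordinates. Neighborhood Preserving Embedding (NPE) \cite{NPE}, in its spectral regression form \cite{SR}, then fits a linear map to them.

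Quantum versions of LLE and NPE were given in \cite{QLLE} and \cite{Liang}. Pan et al. \cite{Pan} later designed a quantum NPE algorithm whose three parts fit together, and expressed the hope that nonlinear DR would also admit a quantum advantage. Their algorithm leaves two problems. (1) It returns quantum states, while the classical algorithm that it is compared with returns numbers. (2) It must estimate singular values finely enough to separate the wanted ones from the rest. At that precision its bound is about $m\kappa$ even before any readout.

In this paper, we solve both problems for data of low intrinsic dimension, which is the data that LLE and NPE are designed for. The main result concerns linear systems in general. Suppose that the graph of a sparse matrix can be recursively bisected like a $\Delta$-dimensional mesh. We compute the whole solution, to high precision, in time $\tO(m\kappa^\nu)$ in the QRAM model, where
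\begin{equation}\label{eq:nuDelta}
\nu=1-\frac{1}{\min\{\Delta+1,\ (\omega-1)(\Delta-1)\}}
\end{equation}
and $\omega$ is an exponent of matrix multiplication (Theorem~\ref{th:solver}). Nothing is assumed about symmetry, signs, smoothness of the solution or the distribution of singular values. The result covers, for example, arbitrary systems on well-shaped finite element meshes \cite{MTTV}. We then apply it to LLE and NPE (Theorem~\ref{th:npe}).

The idea is to divide the equations between the two computers. We cut the graph into small blocks. All but $\rho\ll m$ equations then involve a single block, and these equations confine the solution to an affine space of dimension $\rho$. A classical computer can project onto this space block by block. The quantum computer supplies an unbiased estimate of the solution from only $O(\rho)$ copies of the solution state. The noise in this estimate is far larger than the solution, but it is spread evenly over all directions, so the projection removes nearly all of it. The blocks are solved only polylogarithmically many times, whereas classical domain decomposition \cite{TW} solves them in every iteration.

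The ingredients have precedents. Our estimator is of the classical shadow type \cite{HKP}. It recovers signs by interference, as in \cite{KPtomo}, after a randomized Hadamard transform \cite{AC}. Zhang et al. \cite{ZHLT} read out states that lie in the row space of a low-rank matrix. Iterative refinement of quantum solvers is analyzed in \cite{IR}. The closest work is that of Chen, Gily\'en and de Wolf \cite{CGW}, who use unbiased tomography, with small error in fixed directions, to output top eigenvectors. Like \cite{AdW}, they gain in the dependence on the number of nonzero entries, and they still use at least about $m$ state preparations per vector. Other speedups keep the state output \cite{DLS} or return a functional of the solution \cite{MP}. What is new here is the use of the local equations of a full-rank system to denoise the readout, and the resulting worst-case bound sublinear in $\kappa$.

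Sec.~\ref{sec:review} recalls NPE and fixes the assumption on the data. Sec.~\ref{sec:alg} gives the algorithms, their analysis and a comparison with other methods. Sec.~\ref{sec:con} concludes. The appendices contain the proofs of the classical lemmas and of two propositions.

\section{Review of the classical NPE}\label{sec:review}

Let $X=(\mathbf{x}_0,\dots,\mathbf{x}_{m-1})^T\in\mathbb{R}^{m\times n}$ and $h=\max_i\|\mathbf{x}_i\|$. Let $d$ be the target dimension, $1\le d\le m-2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. We use the version of NPE studied in \cite{Pan}.

Step 1: For a given radius $r$, find the sets $Q_i=\{j\ne i:\|\mathbf{x}_i-\mathbf{x}_j\|\le r\}$, which are assumed to be nonempty. They define the neighbor graph.

Step 2: For each $i$, choose weights $W_{ij}$ supported on $Q_i$ that minimize $\|\mathbf{x}_i-\sum_jW_{ij}\mathbf{x}_j\|$ subject to $\sum_jW_{ij}=1$. With at most $k$ neighbors per point this takes time $O(m(nk^2+k^3))$. The weights may be negative. We use only their support and their row sums, so the usual regularized weights are also allowed.

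Step 3: Let $D=I-W$ and $M=D^TD$. Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{m-1}$ be the singular values of $D$. Let $\mathbf{v}_j$ be the right singular vectors, with $\mathbf{v}_0$ constant. The rows of $V=(\mathbf{v}_1,\dots,\mathbf{v}_d)$ are the LLE coordinates. For a parameter $\alpha>0$, the NPE transformation matrix is
\begin{equation}\label{eq:A}
A=(X^TX+\alpha I)^{-1}X^TV .
\end{equation}

We assume that numbers $\kappa$ and $\gamma\in(0,1)$ are known with
\begin{equation}\label{eq:gap}
\|D\|\le\kappa\,\sigma_{d+1},\qquad \sigma_d\le(1-\gamma)\sigma_{d+1}.
\end{equation}
Low intrinsic dimension is expressed by a growth condition.

\begin{definition}\label{def:growth}
The data have growth $(\Delta,g)$ if, for every $t\ge1$, each ball of radius $tr$ centered at a data point contains at most $gt^\Delta$ data points.
\end{definition}

In particular $|Q_i|<g$. Points on a fixed compact smooth $\Delta$-dimensional submanifold, with at most $k$ neighbors each, have growth $(\Delta,O(k))$. Indeed, the part of the manifold in a ball of radius $tr$ is covered by $O(t^\Delta)$ sets of diameter at most $r$, and each of these holds at most $k+1$ points.

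Throughout, $\omega\in(2,3]$ is any constant such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.372$ \cite{ADVXXZ}, or any $\omega>9/4$ according to the recent preprint \cite{OpenAI}.

For such data the expensive part of NPE is the computation of $V$. Ignoring $d$, $g$, $1/\gamma$ and logarithms, Krylov methods take time $m\kappa$. Inverse iteration takes time $m^{\omega(1-1/\Delta)}$ with nested dissection \cite{LRT,AY}, and time $m^2$ with conjugate gradients in exact arithmetic (see \cite{Kelner} for a counterpart in bit operations). Faster solvers exist for special matrices such as Laplacians \cite{ST}, but they do not cover general signed weights.

\section{Quantum algorithm for NPE with classical output}\label{sec:alg}

We use a classical computer, a quantum computer, and a classical memory that the former can write and the latter can read in superposition (QRAM), as in \cite{Pan,KP,CGW}. Time is the total number of classical arithmetic operations, quantum gates and memory accesses. Classical arithmetic is exact and has unit cost. Every write to the QRAM is counted. The notation $\tO$ hides polylogarithmic factors in all parameters, including the error $\epsilon$ and the failure probability $\delta$, both in $(0,1/2)$. The exponents $\Delta$, $\omega$ and $\beta$ (defined next) are constants.

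\subsection{The neighbors and a separator tree}

\begin{definition}
A $(\beta,c)$ separator tree of a graph is a binary tree of nonempty vertex sets. Its root is the set of all vertices and its leaves are singletons. The children $U',U''$ of a node $U$ partition $U$ and have size at most $3|U|/4$. The set $S_U$ of endpoints of the edges between $U'$ and $U''$ satisfies $|S_U|\le c|U|^\beta$.
\end{definition}

We take $c\ge1$. On $m$ vertices the tree has $L=O(\log m)$ levels, and the nodes of one level are disjoint. Under the growth condition, both the neighbor graph and such a tree can be found classically in nearly linear time.

\begin{lemma}\label{le:tree}
Let the data have growth $(\Delta,g)$ with $\Delta\ge2$. All the sets $Q_i$ can be found with probability at least $1-\delta$ in time $\tO(gmn)$. A $(1-1/\Delta,\,4g^2\ln m)$ separator tree of the neighbor graph can then be built in time $\tO(gm)$.
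\end{lemma}

The proof is in Appendix~\ref{app:tree}.

\subsection{Quantum algorithm to complete a partial solution}\label{sec:complete}

We first show that if a classical routine handles all but $\rho$ equations of a system, then the remaining equations cost about $\kappa$ each.

\begin{theorem}\label{th:complete}
Let $K\in\mathbb{R}^{m\times m}$ be invertible, with at most $s$ nonzero entries in each row and column, and let $\kappa\ge\|K\|\|K^{-1}\|$ be given. Let $K_0$ be obtained from $K$ by deleting $\rho$ rows. Suppose that a classical routine solves linear systems with matrix $K_0K_0^T$ in time $T_0$. Then, given $\mathbf{b}$, a quantum algorithm outputs a classical vector $\tilde{\mathbf{y}}$ with
\begin{equation}\label{eq:goal}
\|\tilde{\mathbf{y}}-K^{-1}\mathbf{b}\|\le\epsilon\|K^{-1}\mathbf{b}\|
\end{equation}
with probability at least $1-\delta$, in time $\tO(T_0+sm+s\kappa\rho)$.
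\end{theorem}

\subsubsection{Algorithm details}

We need one known result. It combines the state preparation of \cite{KP}, the block-encoding of sparse matrices \cite{GSLW}, and the solver of \cite{CGJ} applied to the Hermitian dilation.

\begin{lemma}[\cite{KP,GSLW,CGJ}]\label{le:qls}
Let $K'$ be an invertible $N\times N$ matrix with at most $s$ nonzero entries in each row and column, $\|K'\|_{\max}\le1/s$ and $\|K'^{-1}\|\le\kappa_1$. One can store $K'$ in time $\tO(sN)$ and a vector $\mathbf{b}'\ne0$ in time $\tO(N)$. After that, a state within trace distance $\zeta$ of the normalized state $\ket{K'^{-1}\mathbf{b}'}$ can be prepared in time $\kappa_1\polylog(N\kappa_1/\zeta)$.
\end{lemma}

Assume $\mathbf{b}\ne0$ and $\rho\ge1$, since otherwise no quantum step is needed. Rescale the system so that $\|K\|_{\max}=1/s$. Then $1/s\le\|K\|\le1$ and $\|K^{-1}\|\le\kappa_1:=s\kappa$. The solution $\mathbf{y}=K^{-1}\mathbf{b}$ satisfies
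\begin{equation}\label{eq:range}
\|\mathbf{b}\|\le\|\mathbf{y}\|\le\kappa_1\|\mathbf{b}\|.
\end{equation}

Let $N$ be the least power of two with $N\ge m$. Pad $\mathbf{y}$ and $\mathbf{b}$ with zeros to length $N$, and let $\mathbf{u}=(1,\dots,1)^T/\sqrt N$. For $\tau>0$, apply Lemma~\ref{le:qls} to the $2N\times2N$ matrix $K\oplus I/s$ and the vector $(\mathbf{b},\tau\mathbf{u}/s)$. This prepares
\begin{equation}
\ket{\psi_\tau}=\frac{\ket0\otimes\mathbf{y}+\tau\ket1\otimes\mathbf{u}}{\sqrt{\|\mathbf{y}\|^2+\tau^2}} .
\end{equation}
Its first qubit equals $1$ with probability
\begin{equation}
q=\frac{\tau^2}{\|\mathbf{y}\|^2+\tau^2}.
\end{equation}
One round of the algorithm has three stages.

\emph{Stage 1: find the scale.} For each $\tau=1.01^j\|\mathbf{b}\|$ with $0\le j\le\lceil\log_{1.01}\kappa_1\rceil$, estimate $q$ to within $0.005$ by sampling. Keep a value of $\tau$ whose estimate is closest to $1/2$.

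\emph{Stage 2: sample.} Draw an $N\times N$ diagonal matrix $\Sigma$ of independent uniform signs and store it. Let $H$ be the normalized Walsh--Hadamard matrix, and put $\mathbf{w}_a=\sqrt N\,\Sigma H\mathbf{e}_a\in\{\pm1\}^N$. Repeat the following $T=10^4\rho$ times. Prepare $\ket{\psi_\tau}$. Apply $H\Sigma$ to the second register if the first qubit is $0$, apply a Hadamard gate to the first qubit, and measure both registers. The outcome $(f,a)$ represents the vector $\boldsymbol\xi=(-1)^f\mathbf{w}_a$. Finally compute
\begin{equation}\label{eq:yhat}
\hat{\mathbf{y}}=\frac{\tau}{T}\sum_{t=1}^T\boldsymbol\xi_t
\end{equation}
and discard the padding coordinates.

\emph{Stage 3: project.} Let $\mathbf{b}_0$ consist of the entries of $\mathbf{b}$ that belong to the rows of $K_0$. Return
\begin{equation}\label{eq:proj}
\mathbf{y}'=\hat{\mathbf{y}}+K_0^T(K_0K_0^T)^{-1}(\mathbf{b}_0-K_0\hat{\mathbf{y}}).
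\end{equation}

\subsubsection{Error and complexity analysis}

\begin{lemma}\label{le:round}
With probability at least $0.9$, one round returns $\mathbf{y}'$ with $\|\mathbf{y}'-\mathbf{y}\|\le0.1\|\mathbf{y}\|$.
\end{lemma}

\begin{proof}
Choose $\zeta$ to be $0.01$ divided by the number of states used in the round. We may then treat all states as exact, at the price of $0.01$ in probability.

With $O(\log\log(4\kappa_1))$ samples for each $\tau$, all estimates in stage 1 are accurate with probability at least $0.99$. Assume that they are. By Eq.~(\ref{eq:range}), some grid value has $1\le\tau/\|\mathbf{y}\|\le1.01$, and so $|q-1/2|\le0.005$. The value that is kept therefore has $|q-1/2|\le0.015$. Hence
\begin{equation}\label{eq:scale}
|2q-1|\le0.03,\qquad \tau^2=\frac{q\|\mathbf{y}\|^2}{1-q}\le1.07\|\mathbf{y}\|^2 .
\end{equation}

The rows of $K_0$ are linearly independent. Thus $G=I-K_0^T(K_0K_0^T)^{-1}K_0$ is an orthogonal projector of rank $\rho$, which we extend by zero on the padding coordinates. Since $\mathbf{b}_0=K_0\mathbf{y}$, Eq.~(\ref{eq:proj}) gives
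\begin{equation}\label{eq:err}
\mathbf{y}'-\mathbf{y}=G(\hat{\mathbf{y}}-\mathbf{y})=G(\hat{\mathbf{y}}-2q\mathbf{y})+(2q-1)G\mathbf{y}.
\end{equation}

Given $\Sigma$, the outcome $(f,a)$ has probability
\[
\frac{\big(\mathbf{w}_a^T\mathbf{y}+(-1)^f\tau\big)^2}{2N(\|\mathbf{y}\|^2+\tau^2)} .
\]
Using $\sum_a\mathbf{w}_a\mathbf{w}_a^T=NI$, we get
\begin{equation}\label{eq:mean}
\E[\tau\boldsymbol\xi\mid\Sigma]=\frac{2\tau^2\sum_a\mathbf{w}_a\mathbf{w}_a^T\mathbf{y}}{N(\|\mathbf{y}\|^2+\tau^2)}=2q\mathbf{y}.
\end{equation}
For fixed $a$, the vector $\mathbf{w}_a$ is uniform on $\{\pm1\}^N$. For a unit vector $\mathbf{z}$ we thus have $\E(\mathbf{w}_a^T\mathbf{z})^2=1$ and
\[
\E\big[(\mathbf{w}_a^T\mathbf{y})^2(\mathbf{w}_a^T\mathbf{z})^2\big]\le\|\mathbf{y}\|^2+2(\mathbf{y}^T\mathbf{z})^2\le3\|\mathbf{y}\|^2 .
\]
Summing over an orthonormal basis of the range of $G$ gives
\begin{equation}\label{eq:second}
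\E\|G\boldsymbol\xi\|^2=\sum_a\frac{\E\big[((\mathbf{w}_a^T\mathbf{y})^2+\tau^2)\|G\mathbf{w}_a\|^2\big]}{N(\|\mathbf{y}\|^2+\tau^2)}\le3\rho .
\end{equation}
Given $\Sigma$, the samples are independent, and their mean in Eq.~(\ref{eq:mean}) does not depend on $\Sigma$. Therefore
\[
\E\|G(\hat{\mathbf{y}}-2q\mathbf{y})\|^2\le\frac{3\rho\tau^2}{T}\le3.21\times10^{-4}\|\mathbf{y}\|^2 .
\]
By Markov's inequality, the first term on the right of Eq.~(\ref{eq:err}) has norm above $0.07\|\mathbf{y}\|$ with probability less than $0.07$. The second term has norm at most $0.03\|\mathbf{y}\|$. The three failure probabilities add up to less than $0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
A round uses $\tO(\rho)$ states, each prepared and measured in time $\tO(s\kappa)$. The vectors $\boldsymbol\xi_t$ are never written out. To evaluate Eq.~(\ref{eq:yhat}), we add up the signs $(-1)^f$ for each outcome $a$, apply one fast Walsh--Hadamard transform, and multiply by $\tau\sqrt N\Sigma/T$. Storing the right-hand sides takes time $\tO(m)$, and stage 3 takes time $T_0+O(sm)$. So a round takes time $\tO(T_0+sm+s\kappa\rho)$.

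Run $O(\log(1/\delta'))$ independent rounds. With probability at least $1-\delta'$, more than half of their outputs lie within $0.1\|\mathbf{y}\|$ of $\mathbf{y}$. For each output, find the smallest ball centered at it that contains more than half of the outputs. Select the output with the smallest ball. That ball has radius at most $0.2\|\mathbf{y}\|$ and contains an accurate output. Hence the selected vector has error at most $0.3\|\mathbf{y}\|$.

Now start from $\tilde{\mathbf{y}}=0$. Compute the residual $\mathbf{b}-K\tilde{\mathbf{y}}$ classically, apply the procedure above to it, and add the result to $\tilde{\mathbf{y}}$. The residual system has solution $\mathbf{y}-\tilde{\mathbf{y}}$, so each step multiplies the error by at most $0.3$. After $\lceil\log_2(1/\epsilon)\rceil$ steps Eq.~(\ref{eq:goal}) holds. We take $\delta'$ to be $\delta$ divided by the number of steps.
\end{proof}

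\subsection{Quantum algorithm for linear systems with small separators}\label{sec:solver}

The graph of a matrix $K$ joins $i\ne j$ when $K_{ij}\ne0$ or $K_{ji}\ne0$. For $1/2\le\beta<1$, put
\begin{equation}\label{eq:nu}
p=\min\{2,\omega\beta\},\qquad \nu=\frac{p-1}{p-\beta}<1 .
\end{equation}
For $\beta=1-1/\Delta$, this is the exponent in Eq.~(\ref{eq:nuDelta}).

\begin{theorem}\label{th:solver}
Let $K\in\mathbb{R}^{m\times m}$ be invertible, and let its graph have maximum degree less than $s$. Suppose that we are given a $(\beta,c)$ separator tree of this graph with $1/2\le\beta<1$, and a bound $\kappa\ge\|K\|\|K^{-1}\|$. Then, given $\mathbf{b}$, a quantum algorithm outputs a classical vector satisfying Eq.~(\ref{eq:goal}) with probability at least $1-\delta$, in time
\[
\tO\big((sc)^3\,m\,\kappa^{\nu}\big).
\]
\end{theorem}

\subsubsection{Algorithm details}

Fix $B\ge1$. The maximal nodes of the tree that have size at most $B$ are called \emph{blocks}. They partition the indices. Let
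\begin{equation}
J=\bigcup_{|U|>B}S_U ,
\end{equation}
and let $K_0$ consist of the rows of $K$ with index outside $J$.

An edge between two blocks is cut at their lowest common ancestor, which has size greater than $B$. So both of its endpoints lie in $J$. It follows that each row $i\notin J$ is supported in the block of $i$, and that $K_0K_0^T$ is block diagonal.

\begin{lemma}\label{le:local}
A linear system with matrix $K_0K_0^T$ can be solved classically in time $\tO((sc)^3mB^{p-1})$.
\end{lemma}

The proof, in Appendix~\ref{app:local}, applies conjugate gradients or nested dissection to each block. The algorithm of Theorem~\ref{th:solver} is that of Theorem~\ref{th:complete} with this routine.

\subsubsection{Complexity analysis}

A node with $|U|>B$ has $|S_U|\le c|U|B^{\beta-1}$. Summing over the $L$ levels gives
\begin{equation}\label{eq:rho}
\rho=|J|\le cLmB^{\beta-1}.
\end{equation}
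By Theorem~\ref{th:complete} and Lemma~\ref{le:local}, the time is
\[
\tO\big((sc)^3m\,(B^{p-1}+\kappa B^{\beta-1})\big).
\]
For $B=\kappa^{1/(p-\beta)}$, both terms in the inner bracket equal $\kappa^\nu$. This proves Theorem~\ref{th:solver}.\hfill$\square$

\subsection{Quantum algorithm to compute the embedding and the transformation matrix}\label{sec:npe}

\begin{theorem}\label{th:npe}
Let the data have growth $(\Delta,g)$ with $\Delta\ge2$, and let Eq.~(\ref{eq:gap}) hold, with $\Delta,g,\kappa,\gamma$ given. Let $\nu$ be as in Eq.~(\ref{eq:nuDelta}). From the classical matrix $X$, a quantum algorithm computes classical matrices $\tilde V$ and $\tilde A$ such that, with probability at least $1-\delta$,
\[
\|\tilde V-VR\|\le\epsilon,\qquad \|\tilde A-AR\|\le\epsilon/\sqrt\alpha
\]
for some orthogonal $d\times d$ matrix $R$. Computing $\tilde V$ takes time
\[
\tO\Big(g^{O(1)}\Big[mn+\frac{d}{\gamma}\,m(\kappa^\nu+d)\Big]\Big).
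\]
Computing $\tilde A$ takes additional time $\tO(dmn(1+h^2/\alpha))$.
\end{theorem}

The matrix $R$ is an isometry of the target space, so it changes no distance in the embedding.

\subsubsection{Algorithm details}

We obtain $D$ and a separator tree from Lemma~\ref{le:tree} and Step 2 of Sec.~\ref{sec:review}. Put $\theta=\|D\|_{\max}/\kappa$, so that $\theta\le\sigma_{d+1}$, and let
\begin{equation}
K=\begin{pmatrix}\theta I&D\\ D^T&-\theta I\end{pmatrix}.
\end{equation}
Then $K^2=(DD^T+\theta^2I)\oplus(M+\theta^2I)$. Since $\|D\|\le g\|D\|_{\max}$, the condition number of $K$ is at most $2g\kappa$.

Each data point corresponds to two indices of $K$, and the graph of $K$ has maximum degree at most $g$. In every node of the tree, replace each point by its two indices, and then split each leaf. This gives a separator tree for $K$ with the same $\beta$ and twice the constant $c$. So Theorem~\ref{th:solver} applies to $K$.

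The lower half of $K^{-1}(0,\mathbf{z})$ is $-\theta(M+\theta^2I)^{-1}\mathbf{z}$, and $\|K^{-1}\|\le1/\theta$. Hence one call to Theorem~\ref{th:solver} with error $\epsilon'$ applies
\begin{equation}
P=\theta^2(I-\mathbf{v}_0\mathbf{v}_0^T)(M+\theta^2I)^{-1}
\end{equation}
to a unit vector with error at most $\epsilon'$. The rest of the algorithm has two stages.

\emph{Stage 1.} Let $Z$ be an orthonormal basis of the column space of a standard Gaussian $m\times d$ matrix $\Omega$. Repeatedly apply $P$ to the columns of $Z$, as just described, and orthonormalize the result. The final $Z$ is $\tilde V$.

\emph{Stage 2.} Solve the $d$ ridge regressions of Eq.~(\ref{eq:A}) classically, with $\tilde V$ in place of $V$.

\subsubsection{Error and complexity analysis}

Stage 1 is the noisy power method of Hardt and Price \cite{HP}. We give their argument in the simple case needed here.

The matrix $P$ annihilates $\mathbf{v}_0$ and has eigenvalue $\mu_j=\theta^2/(\sigma_j^2+\theta^2)$ on $\mathbf{v}_j$ for $j\ge1$. Eq.~(\ref{eq:gap}) and $\theta\le\sigma_{d+1}$ give
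\begin{equation}\label{eq:mu}
\mu_{d+1}\le(1-\gamma/2)\mu_d,\qquad \mu_d\ge(2g\kappa)^{-2}.
\end{equation}
Let
\[
t(Z)=\|(I-VV^T)Z(V^TZ)^{-1}\|.
\]
This is the tangent of the largest principal angle between the column spaces of $Z$ and $V$. For orthonormal $Z$ we have $\|(V^TZ)^{-1}\|\le1+t(Z)$.

The matrix $V^T\Omega$ is standard Gaussian. The distance of each of its columns from the span of the others is the modulus of a standard normal variable. With probability at least $1-\delta/4$, all these distances exceed $\delta/(4d)$, and then $\|(V^T\Omega)^{-1}\|\le4d^{3/2}/\delta$. By Markov's inequality, $\|\Omega\|^2\le4md/\delta$ with probability at least $1-\delta/4$. When both events occur, the initial tangent is at most $t_0=(2m/\delta)^3$.

Put
\[
\eta=\frac{\gamma\epsilon}{16(1+t_0)},\qquad \epsilon'=\frac{\eta}{(2g\kappa)^2\sqrt d}.
\]
Then one step computes $PZ+F$ with $\|F\|\le\eta\mu_d$. Suppose that $t=t(Z)\le t_0$, and consider $(PZ+F)(V^TZ)^{-1}$. Its product with $V^T$ has smallest singular value at least $\mu_d-\eta\mu_d(1+t)$. Its product with $I-VV^T$ has norm at most $\mu_{d+1}t+\eta\mu_d(1+t)$. So the new tangent is at most
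\begin{equation}
\frac{(1-\gamma/2)t+\gamma\epsilon/16}{1-\gamma/8}\le\Big(1-\frac\gamma4\Big)\max\Big\{t,\frac\epsilon2\Big\}.
\end{equation}
Thus $t(\tilde V)\le\epsilon/2$ after $O(\gamma^{-1}\log(t_0/\epsilon))$ steps. Let $R$ be the orthogonal factor in the polar decomposition of $V^T\tilde V$, and let $\phi$ be the largest principal angle. Then
\[
\|\tilde V-VR\|^2=2(1-\cos\phi)\le2\tan^2\phi\le\epsilon^2 .
\]
Each step uses $d$ calls to Theorem~\ref{th:solver} and $O(md^2)$ further operations. Together with the cost of finding $D$, this gives the time stated for $\tilde V$.

In stage 2, for a column $\mathbf{z}$ of $\tilde V$ we minimize the average over $i$ of
\[
f_i(\mathbf{a})=\tfrac12(\mathbf{x}_i^T\mathbf{a}-z_i)^2+\tfrac{\alpha}{2m}\|\mathbf{a}\|^2 .
\]
For an average of $m$ convex $\Lambda$-smooth functions that is $\lambda$-strongly convex, the method of \cite{SVRG} halves the expected excess value with $O(m+\Lambda/\lambda)$ component gradients. Here $\Lambda=h^2+\alpha/m$ and $\lambda=\alpha/m$, and a gradient costs $O(n)$. The excess at $\mathbf{a}=0$ is at most $1/(2m)$. After $j$ halvings, the expected squared distance to the minimizer is therefore at most $2^{-j}/\alpha$. By Markov's inequality, logarithmically many halvings give each column to within $\epsilon/(2\sqrt{d\alpha})$. Since $\|(X^TX+\alpha I)^{-1}X^T\|\le1/(2\sqrt\alpha)$, we get $\|\tilde A-AR\|\le\epsilon/\sqrt\alpha$.

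The remaining failure probability $\delta/2$ is shared among Lemma~\ref{le:tree}, the calls to Theorem~\ref{th:solver} and the regressions. This proves Theorem~\ref{th:npe}.\hfill$\square$

\subsection{The total complexity and comparison}

When $d$, $g$, $1/\gamma$ and $h^2/\alpha$ are at most polylogarithmic in $m$, the whole algorithm takes time
\begin{equation}
\tO(mn+m\kappa^\nu).
\end{equation}
The first term is the size of the input. Table~\ref{tab:nu} lists values of $\nu$. The saving $\kappa^{1-\nu}$ over the Krylov bound is always a power of $m$, because low-dimensional data force $\kappa$ to be large.

\begin{table}[t]
\caption{\label{tab:nu}Upper bounds on the exponent $\nu$. Krylov methods and standard tomography have exponent $1$.}
\begin{ruledtabular}
\begin{tabular}{lcccc}
 &$\Delta=3$&$\Delta=4$&$\Delta=5$&$\Delta=10$\\ \hline
$\omega=3$&0.750&0.800&0.834&0.910\\
$\omega=2.372$ \cite{ADVXXZ}&0.636&0.758&0.818&0.910\\
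$\omega$ near $9/4$ \cite{OpenAI}&0.601&0.734&0.801&0.910
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{proposition}\label{pr:kappa}
If the data have growth $(\Delta,g)$ with $\Delta\ge2$ and $d,g\le\polylog(m)$, then $\sigma_{d+1}\le\|D\|\,m^{-1/(2\Delta)}\polylog(m)$.
\end{proposition}

The proof is in Appendix~\ref{app:props}.

\emph{Comparison with Pan et al.} For bounded weights, their third sub-algorithm has the bound $\tO(m/\epsilon_s)$, where $\epsilon_s$ is the additive precision of the singular values. Separating $\sigma_d$ from $\sigma_{d+1}$ requires $\epsilon_s<\sigma_{d+1}$, so this bound is no better than $\tO(m\kappa)$ with $\kappa=\|D\|/\sigma_{d+1}$. Our third step is polynomially faster, returns classical vectors, and depends polylogarithmically on the error. Their time is polylogarithmic in $n$, because $X$ is assumed to be stored already and $A$ is not written out. We count both costs.

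\emph{Comparison with classical algorithms.} The worst-case bounds of Sec.~\ref{sec:review} amount to $\min\{m\kappa,m^p\}$. Ours is polynomially smaller whenever $m^{\Omega(1)}\le\kappa\le m^{p-\beta-\Omega(1)}$. For example, take $\Delta=3$, $\omega=2.372$ and $\kappa=m^{2/3}$, which is the condition number of a second-order difference operator on a cubic grid. The Krylov bound is then $m^{1.667}$, the nested dissection bound is $m^{1.582}$, and ours is $m^{1.424}$.

This comparison has three limits. First, it is with known algorithms for general matrices. We prove no classical lower bound, and the $\Omega(\kappa)$ matrix-vector bound of \cite{DEM} concerns unstructured matrices. Second, we claim no quantum advantage for $\Delta<3$, where dense Schur complements are small enough that classical substructuring may compete. Third, conjugate gradients need only about $\sqrt\kappa$ iterations when $K$ is positive definite. For the semidefinite matrix $M$ we keep our gain by working with its sparse factor $D$.

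Finally, the exponent in Theorem~\ref{th:solver} cannot be lowered much without progress on arbitrary sparse systems.

\begin{proposition}\label{pr:barrier}
Let $1/2<\beta<1$. Suppose that Theorem~\ref{th:solver} holds with $\nu$ replaced by some $\nu'<2-1/\beta$. Then every $N\times N$ system with $O(1)$ nonzero entries in each row and column and condition number at most $N$ can be solved, with classical output, in quantum time $\tO(N^{2-\Omega(1)})$.
\end{proposition}

The proof is in Appendix~\ref{app:props}. We know of no such subquadratic algorithm. Unless one exists, the best exponent for $\beta=1-1/\Delta$ lies between $1-1/(\Delta-1)$ and $1-1/(\Delta+1)$. Our exponent tends to the lower end if $\omega$ can be taken arbitrarily close to $2$.

\section{Conclusion}\label{sec:con}

We have shown that, in the QRAM model, a sparse linear system with a hierarchy of polynomially small separators can be solved completely in time nearly linear in its size and polynomially sublinear in its condition number. This gives algorithms for LLE and NPE that go from classical data of low intrinsic dimension to classical coordinates, with an eigenvector step below the Krylov bound.

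Theorem~\ref{th:complete} uses no geometry. It applies whenever one can project classically onto the solutions of most of the equations, and it may be useful for other structured systems. We do not know whether the bound $m\kappa$ can be improved polynomially in the worst case on expander graphs. We also do not know whether the bound $m\sqrt\kappa$ can be improved for positive definite systems in three dimensions that come without a sparse factor.

\appendix

\section{The proof of Lemma~\ref{le:tree}}\label{app:tree}

\subsection{The neighbors}

We use the hash functions of Datar et al. \cite{DIIM}, who also considered data of bounded growth. Map $\mathbf{x}$ to $\lfloor\mathbf{a}^T\mathbf{x}/r+u\rfloor$, where $\mathbf{a}$ is standard Gaussian and $u$ is uniform in $[0,1]$. Two points at distance $tr$ collide with probability $\E\max\{0,1-t|\chi|\}$, where $\chi$ is standard normal. For $t\le1$ this is at least $1-\sqrt{2/\pi}>1/5$. For every $t$ it is at most $1/t$.

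A table uses $\ell=\lceil\Delta\rceil+1$ independent hashes, and two points share a bucket if all the hashes agree. Group the other points by their distance from a given point, in powers of two. The expected size of the bucket of that point is then at most
\[
g+\sum_{j\ge0}g\,2^{(j+1)\Delta}2^{-j\ell}\le Cg,\qquad C=1+2^{\Delta+1}.
\]
Discard the table if more than $2\cdot5^\ell Cgm$ pairs share a bucket. Otherwise compute the distances of all these pairs. By Markov's inequality, a given pair of neighbors is found with probability at least $5^{-\ell}-5^{-\ell}/2$. So $O(\log(m/\delta))$ tables find all such pairs with probability at least $1-\delta$. Each table takes time $\tO(gmn)$.

\subsection{The separator tree}

We use ball growing \cite{Awerbuch}. To split a node $U$ of size $u\ge2$, put $b=\lfloor(u/2g)^{1/\Delta}\rfloor$. If $b=0$, split $U$ as evenly as possible. Then $|S_U|\le u<2g$, which is within the bound.

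Otherwise start with $U'=\emptyset$ and choose a vertex of $U\setminus U'$. Let $C_t$ be the ball of radius $t$ around it in the subgraph induced on $U\setminus U'$. There is a $t<b$ with $|C_{t+1}|\le u^{1/b}|C_t|$, since otherwise $|C_b|>u$. For the first such $t$,
\[
|C_{t+1}\setminus C_t|\le(1-u^{-1/b})|C_{t+1}|\le\frac{\ln u}{b}|C_{t+1}| .
\]
The growth condition gives $|C_{t+1}|\le gb^\Delta\le u/2$. Add $C_{t+1}$ to $U'$, and repeat until $|U'|\ge u/4$. At that point both $U'$ and $U''=U\setminus U'$ have size at most $3u/4$.

A vertex of $U'$ with a neighbor in $U''$ lies in one of the shells $C_{t+1}\setminus C_t$. The shells have total size at most $u\ln u/b$. Each vertex has fewer than $g$ neighbors, and $b\ge\frac12(u/2g)^{1/\Delta}$. Hence
\[
|S_U|\le\frac{gu\ln u}{b}\le4g^2u^{1-1/\Delta}\ln m .
\]
Every vertex reached by a breadth-first search is moved to $U'$, so the split takes time $\tO(gu)$. Summing over the levels gives $\tO(gm)$.\hfill$\square$

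\section{The proof of Lemma~\ref{le:local}}\label{app:local}

The matrix $\Gamma=K_0K_0^T$ is positive definite and block diagonal, and its indices are those outside $J$. It can be formed in time $\tO(s^2m)$. On a block $U$, conjugate gradients terminate after at most $|U|$ iterations, each of cost $O(s|U|)$. The total is $O(smB)$. This settles the case $p=2$.

For $p=\omega\beta$ we use nested dissection \cite{LRT}. Only nodes contained in a block are considered from now on. For such a node $U$, let $\partial U$ be the set of $i\in U\setminus J$ with $\Gamma_{ii'}\ne0$ for some $i'\notin U$. Put $F_U=U\setminus J$ if $U$ is a leaf, and $F_U=\partial U'\cup\partial U''$ otherwise. In both cases $\partial U\subseteq F_U$.

Process the nodes from the leaves upward. At $U$, eliminate the unknowns in $F_U\setminus\partial U$ by one block step of Gaussian elimination. By induction, the unknowns of $U$ that remain before this step are exactly $F_U$, and no remaining entry between $U$ and its complement has changed. The unknowns being eliminated are thus coupled only to $F_U$, so the step changes only entries in $\partial U\times\partial U$. The pivot block is positive definite. The step therefore takes $O(|F_U|^\omega)$ operations, which also covers the forward and backward substitutions. A block has $\partial U=\emptyset$, so all unknowns are eventually eliminated.

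It remains to bound $\sum_U|F_U|^\omega$. For an internal node $Y$, let $T_Y$ consist of $S_Y$ and all its neighbors. Then $|T_Y|\le sc|Y|^\beta$.

Let $i\in\partial U'$, where $U'$ is a child of $U$. There are $i'\notin U'$ and a column $j$ with $K_{ij}K_{i'j}\ne0$. The indices $i,j,i'$ lie in one block, and $j$ is equal or adjacent to each of $i$ and $i'$. So some edge leaves $U'$ from $i$ or from $j$ and stays in the block. This edge is cut at a node $Y\supseteq U$ within the block, and hence $i\in T_Y$. For internal $U$ we conclude that
\[
|F_U|^\omega\le\Big(\sum_{Y\supseteq U}|T_Y\cap U|\Big)^\omega\le L^{\omega-1}\sum_{Y\supseteq U}|T_Y\cap U|^\omega .
\]
The nodes of one level are disjoint, so $\sum_U|T_Y\cap U|^\omega\le L|T_Y|^\omega$ for each $Y$. Since $|Y|\le B$ and $\omega\beta\ge1$, we also have $\sum_Y|Y|^{\omega\beta}\le LmB^{\omega\beta-1}$. Adding the leaves,
\[
\sum_U|F_U|^\omega\le m+L^{\omega+1}(sc)^\omega mB^{\omega\beta-1}.
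\]
As $\omega\le3$, this is the claimed bound.\hfill$\square$

\section{The proofs of Propositions~\ref{pr:kappa} and \ref{pr:barrier}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{pr:kappa}]
Take the tree of Lemma~\ref{le:tree}, and form the blocks and the set $J$ of Sec.~\ref{sec:solver} with $B=m/(d+2)$. There are at least $d+2$ blocks. Each has size greater than $B/4$, because its parent has size greater than $B$.

Let $\mathbf{z}\ne0$ be constant on each block. The rows of $D$ sum to zero, so $D\mathbf{z}$ vanishes outside $J$. The rows in $J$ involve at most $g|J|$ coordinates. Thus $\|D\mathbf{z}\|^2\le\|D\|^2g|J|\|\mathbf{z}\|_{\max}^2$, while $\|\mathbf{z}\|^2\ge(B/4)\|\mathbf{z}\|_{\max}^2$. These vectors form a space of dimension at least $d+2$. The min-max principle and Eq.~(\ref{eq:rho}) give
\[
\frac{\sigma_{d+1}^2}{\|D\|^2}\le\frac{4g|J|}{B}\le4gcL(d+2)B^{-1/\Delta}.\qedhere
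\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:barrier}]
Let $K$ be the given matrix. Let $N'$ be the least power of two with $N'\ge N$, and let $m$ be the least power of two with $m^\beta\ge N'$. Enlarge $K$ to size $m$ by a direct sum with $\|K\|_{\max}I$, and pad the right-hand side with zeros. The condition number remains $O(N)$.

Place the original indices at distinct multiples of $m/N'$, and use the tree of dyadic intervals. An interval of length $u$ contains at most $\max\{1,uN'/m\}\le u^\beta$ original indices, and the added indices have no edges. So this is a $(\beta,1)$ separator tree. The assumed algorithm solves the enlarged system in time $\tO(N^{1/\beta+\nu'})$, and $1/\beta+\nu'<2$.
\end{proof}

\end{document}
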